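\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\ee}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\tor}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\rb}{\overline{r}}
\newcommand{\pno}{\mathcal{P}(\lambda)}
\newcommand{\hn}{\widehat{\nu}}
\newcommand{\hK}{\widehat{K}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\gen}{\mathcal{L}}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Exact Asymptotics of the Non-overlapping Probability for\\
Gibbs Hard-Sphere Models in the High Density Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Place spheres with iid radii $R/\lambda^\eta$ at the points of a Poisson process of intensity $\lambda$ on the $d$-dimensional unit torus, and let $\pno$ be the probability that they are disjoint. Moka, Juneja and Mandjes determined $\pno$ up to a factor $1+o(1)$ when $\eta d>5/3$, and proved that $\log\pno=-\lambda+o(\lambda)$ when $\eta d<1$. We determine $\pno$ up to a factor $1+o(1)$ for every $\eta>0$ when $d=2$ and $R$ is bounded with a non-increasing density, and for a class of steeper densities in each $d\ge3$. For uniform radii in the plane and $\eta<1/2$, the answer is $\exp(-\lambda+c\lambda^{2(1+\eta)/3})$. The proof also shows that these models have a unique Gibbs measure at every activity. For an arbitrary bounded radius distribution we find the order of $\lambda+\log\pno$, and its leading constant when the distribution has a power law at zero. The main tool is an exact representation by spheres that may be nested but may not cross.
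\end{abstract}

\section{Introduction}

A Gibbs hard-sphere model is a Poisson process of spheres conditioned to be disjoint. The probability $\pno$ of the conditioning event is the normalizing constant of the model, and its reciprocal is the mean number of iterations of rejection sampling. In this paper we study $\pno$ when the centers have intensity $\lambda\to\infty$ on $[0,1]^d$ and the radii are iid copies of $R/\lambda^\eta$. A dilation by $\lambda^\eta$ gives spheres with radii $R$ at \emph{activity} $z=\lambda^{1-\eta d}$. We are mainly interested in the high density regime $\eta d\le1$, where $z$ does not tend to zero.

\medskip
\emph{Literature Review:}
Moka, Juneja and Mandjes \cite[Theorem~1]{MJM} found the limit of $\pno$ for $\eta d\ge2$ and the leading term of $\log\pno$ for $1<\eta d<2$. They showed that $\lambda^{-1}\log\pno$ has a limit $\delta$ if $\eta d=1$, and tends to $-1$ if $\eta d<1$. On the torus, they obtained $\pno$ up to a factor $1+o(1)$ for $\eta d>5/3$.

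Estimates of this last precision follow from decay of correlations, which is known at bounded activity. The cluster expansion \cite{Ruelle,Jan19} applies to small $z$, and hence to all $\eta d>1$. Disagreement percolation handles random radii in a subcritical range of $z$ \cite{HH,BL}. For equal radii, the range of Michelen and Perkins \cite{MP} was recently extended by G\"obel et al.\ \cite{GJMPPS} to a threshold given by the spectral criterion of Kondratiev, Kuna and Ohlerich \cite{KKO}. For disks of radius $r$ this threshold is $4\pi r^2z\approx7.56$. G\"obel et al.\ also give potentials without a hard core that have no phase transition at any activity. For hard spheres, each of these criteria fails when $z$ is large, so none of them reaches $\eta d<1$.

For mixtures, one can try to absorb the small particles into an effective activity of the large ones. Jansen and Tsagkarogiannis \cite{JT} did this for spheres of two sizes. Jansen \cite{Jan20} and Jansen and Neumann \cite{JN} did it for infinitely many sizes in a solvable model of dyadic cubes, where any two particles are nested or disjoint.

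\medskip
\emph{Our Contributions:}
\begin{itemize}
\item For a class of radius distributions that contains, when $d=2$, every non-increasing density with bounded support, we determine $\pno$ on the torus for every $\eta>0$. The relative error is smaller than any power of $1/\lambda$.
\item For every bounded radius distribution, with or without a periodic boundary, we find the order of the term that is left as $o(\lambda)$ in \cite{MJM}. When the distribution has a power law at zero, we identify its leading constant.
\item For the class in the first item, we prove that the Gibbs measure is unique and the pressure is smooth at every activity. We know of no earlier result of this kind for hard spheres in dimension at least two.
\end{itemize}

\emph{Organization:}
Section~\ref{sec:prel} sets up the model and Section~\ref{sec:LDR} states the theorems. Section~\ref{sec:nested} describes the representation on which they rest, and Section~\ref{sec:con} concludes. The proofs are collected in Appendix~\ref{sec:proofs}.

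\section{Preliminaries}\label{sec:prel}

Throughout, $d\ge2$ and $\gamma$ is the volume of the unit ball. A \emph{sphere} $v=(x,r)$ is the open ball with center $x$ and radius $r$, and $B_r$ is the sphere $(0,r)$. The total mass of a measure $m$ is $|m|$. The torus of side $L$ is $\tor_L$, and on it $|x-y|$ is the torus distance. We write $f\sim g$ if $f/g\to1$.

An \emph{activity measure} is a measure $\nu$ on $(0,\infty)$ such that $\nu(r):=\nu((0,r])$ is finite for all $r$. For a set $\sS$ of spheres with bounded centers and radii, let
\[
Z_\nu(\sS)=\sum_{n\ge0}\frac1{n!}\int_{\sS^n}I(v_1,\dots,v_n\text{ are disjoint})\prod_{i=1}^n\dd x_i\,\nu(\dd r_i).
\]
These weights, normalized, define the \emph{hard-sphere model on $\sS$}. For a bounded open set $D\subset\reals^d$, the notation $Z_\nu(D)$ refers to the set of spheres contained in $D$. It is increasing in $D$ and supermultiplicative over disjoint sets. Hence the \emph{pressure}
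\begin{equation}\label{eq:p}
p(\nu):=\lim_{L\to\infty}L^{-d}\log Z_\nu\big((0,L)^d\big)=\sup_{L>0}L^{-d}\log Z_\nu\big((0,L)^d\big)
\end{equation}
exists. For $\alpha>0$, define $\nu_\alpha$ by $\nu_\alpha(r)=r^\alpha$ for all $r>0$, and put
\[
c_{d,\alpha}=p(\nu_\alpha).
\]
This constant is positive and finite, by \eqref{eq:Phi} below.

The radius $R$ takes values in $(0,\rb]$ and has distribution $F$. As in \cite{MJM}, $\pno$ refers to the \emph{torus model} if $[0,1]^d$ has a periodic boundary, and to the \emph{Euclidean model} otherwise. With $L=\lambda^\eta$ and $z=\lambda^{1-\eta d}$, so that $zL^d=\lambda$, we have
\begin{equation}\label{eq:scale}
\pno=e^{-\lambda}Z_{zF}(\sS),
\end{equation}
where $\sS=\tor_L\times(0,\rb]$ or $\sS=[0,L]^d\times(0,\rb]$, respectively. All tori below have side at least $10\rb$.

A \emph{Gibbs measure} at activity $z$ is the law of a locally finite family of disjoint spheres in $\reals^d$, with radii at most $\rb$, that has the following property for every bounded open $D$. Given the spheres not contained in $D$, the others form the hard-sphere model, with activity measure $zF$, on the set of spheres that lie in $D$ and avoid the given ones. The existence of such a measure is standard.

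\section{Large Deviations Results}\label{sec:LDR}

Let $\alpha_2=1$, and let $\alpha_d=2^{-d}$ for $d\ge3$. The main theorem uses the following condition.
\begin{itemize}
\item[(M)] $R$ has a density $f$, and $r^{1-\alpha_d}f(r)$ is non-increasing on $(0,\infty)$.
\end{itemize}
For $d=2$ this says that $f$ is non-increasing. In every dimension it holds for $F(r)=(r/\rb)^\alpha$ with $0<\alpha\le\alpha_d$. It places no restriction on the size of $\rb$.

\begin{theorem}\label{thm:exact}
Consider the torus model and assume {\rm(M)}. There is a constant $C_d$, depending only on $d$, such that for all $\eta>0$ and all $\lambda$ with $\lambda^\eta\ge10\rb$,
\begin{equation}\label{eq:main}
\Big|\log\pno+\lambda-\lambda^{\eta d}\,p\big(\lambda^{1-\eta d}F\big)\Big|\le C_d\,\lambda^2\exp\Big(-\frac{\lambda^\eta}{160\,\rb}\Big).
\end{equation}
In particular, if $\eta d=1$, then $\pno\sim e^{\delta\lambda}$ with $\delta=p(F)-1$. If $\eta d<1$ and $F(r)=br^\alpha$ for all small $r$, then
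\begin{equation}\label{eq:dense}
\pno\sim\exp\Big(-\lambda+c_{d,\alpha}\,b^{\frac d{d+\alpha}}\,\lambda^{\frac{d(1+\alpha\eta)}{d+\alpha}}\Big).
\end{equation}
\end{theorem}

For example, if $d=2$ and $R$ is uniform on $(0,1)$, then
\[
\pno\sim\exp\big(-\lambda+c_{2,1}\lambda^{2(1+\eta)/3}\big),\qquad 0<\eta<1/2.
\]
Without (M) we can still find the second term in the exponent.

\begin{theorem}\label{thm:second}
For either model, any distribution $F$ on $(0,\rb]$ and any $\eta>0$,
\[
\lambda+\log\pno=\big(1+O(\lambda^{-\eta})\big)\lambda^{\eta d}p\big(\lambda^{1-\eta d}F\big)
=\Theta\Big(\sup_{r>0}\,r^{-d}\log\big(1+\lambda r^dF(\lambda^\eta r)\big)\Big).
\]
If $\eta d<1$ and $F(r)\sim br^\alpha$ as $r\searrow0$, for any $\alpha,b>0$, then
\[
\lambda+\log\pno\sim c_{d,\alpha}\,b^{\frac d{d+\alpha}}\,\lambda^{\frac{d(1+\alpha\eta)}{d+\alpha}}.
\]
\end{theorem}

The estimates behind Theorem~\ref{thm:exact} also apply in infinite volume.

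\begin{theorem}\label{thm:unique}
Under {\rm(M)}, the Gibbs measure is unique for every $z>0$, and $z\mapsto p(zF)$ is infinitely differentiable on $(0,\infty)$.
\end{theorem}

\begin{remark}
For $\eta d>1$, and for $\eta d=1$ with small $\rb$, an estimate like \eqref{eq:main} follows from the classical cluster expansion without (M). What is new in Theorem~\ref{thm:exact} is that the activity is unrestricted. Rescaling does not reduce this case to a dilute one. For radii uniform on $(0,1)$, a dilation by $z^{1/(d+1)}$ turns $zF$ into Lebesgue measure on $(0,z^{1/(d+1)})$, which contains no small parameter.
\end{remark}

\section{Nested-Sphere Representation}\label{sec:nested}

Two spheres $v=(x,r)$ and $w=(y,s)$ \emph{cross} if they overlap and neither contains the other. The indicator of this event is
\[
K(v,w)=I\big(|r-s|<|x-y|<r+s\big).
\]
For a finite measure $m'$ on spheres, let
\[
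\Xi(m')=\sum_{n\ge0}\frac1{n!}\int\prod_{i<j}\big(1-K(v_i,v_j)\big)\prod_{i=1}^nm'(\dd v_i).
\]
The \emph{nested model} with intensity $m'$ is the Poisson process of intensity $m'$ conditioned to have no crossing pair. Its expectation is written $\ee_{m'}$. Given an activity measure $\nu$, we set
\[
\hn(\dd r)=\frac{\nu(\dd r)}{Z_\nu(B_r)},\qquad m(\dd x\,\dd r)=\dd x\,\hn(\dd r).
\]
Division by the partition function of the interior is the device that defines contour weights in Pirogov--Sinai theory \cite{Zah}, and $\hn$ is the analogue for spheres of the effective activity of \cite{Jan20}. Call a set of spheres \emph{hereditary} if it contains every sphere lying inside one of its members.

\begin{proposition}\label{prop:rep}
Let $\sS$ be a hereditary set of spheres with bounded centers and radii, where on the torus the radii are at most $\rb$. Then $Z_\nu(\sS)=\Xi(m|_\sS)$. In the nested model with intensity $m|_\sS$, the spheres that are maximal under inclusion form the hard-sphere model on $\sS$.
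\end{proposition}

Increasing $z$ adds small spheres, but small spheres seldom cross other spheres. It also increases $Z_{zF}(B_r)$, which suppresses large spheres. The next result, the key estimate of the paper, shows that the nested model therefore satisfies the criterion of \cite{KKO} uniformly in $z$.

\begin{proposition}\label{prop:spec}
Assume {\rm(M)} and let $\nu=zF$ with any $z>0$. On $\reals^d$ or on $\tor_L$, for every measure $m'\le m$ and every real $g\in L^2(m')$,
\[
-0.98\int g^2\,\dd m'\le\iint K(v,w)g(v)g(w)\,m'(\dd v)\,m'(\dd w)\le7\int g^2\,\dd m'.
\]
\end{proposition}

For unmarked processes, a bound of this kind implies spatial mixing \cite{GJMPPS}. We need a marked version whose rate does not depend on $z$, so we prove one directly. The proof combines the Bochner computation of \cite{KL,BCDP,KKO} with an exponential weight as in \cite{CT}; see \cite{Witten} for a related approach.

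\begin{proposition}\label{prop:local}
In the setting of Proposition~\ref{prop:spec}, let $m'\le m$ be finite and let $0<\rho<\rho'$. Let $m''$ be the restriction of $m'$ to the spheres with $|x|\le\rho'$. If $G$ takes values in $[0,1]$ and depends only on the spheres with $|x|\le\rho$, then
\[
\big|\ee_{m'}G-\ee_{m''}G\big|\le200\,|m'|\exp\Big(-\frac{\rho'-\rho}{40\,\rb}\Big).
\]
\end{proposition}

\section{Conclusion}\label{sec:con}

Under (M), we determined the non-overlapping probability on the torus up to a factor $1+o(1)$ in every regime, and showed that the Gibbs measure is always unique. For general radii we found the second term of $\log\pno$ at high density. The constant $c_{d,\alpha}$ is given by \eqref{eq:p}, and we have no closed form for it. For uniform radii in dimension $d\ge3$, only Theorem~\ref{thm:second} is proved. We have not optimized $\alpha_d$, and (M) enters only through Proposition~\ref{prop:spec}. A version of that proposition with any lower constant greater than $-1$ and any finite upper constant would extend Theorems~\ref{thm:exact} and~\ref{thm:unique}, with other constants, to further distributions.

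\appendix
\section{Proofs}\label{sec:proofs}

We begin with three lemmas that are needed for Proposition~\ref{prop:spec}. The first is a form of the Moon--Moser inequality for clique counts \cite{MM}.

\begin{lemma}\label{lem:MM}
Let $\sS$ have mass $u\in(0,\infty)$ under $\dd x\,\nu(\dd r)$. Suppose that two independent spheres from the normalized measure on $\sS$ overlap with probability at most $\beta>0$. Then $Z_\nu(\sS)\ge(1+\beta u)^{1/\beta}$.
\end{lemma}

\begin{proof}
Let $q_n$ be the probability that $n$ independent spheres are disjoint. We claim that $q_{n+1}\ge(1-n\beta)q_n$. This is clear if $n\le1$ or $q_n=0$. Otherwise take $n+1$ spheres, and let $A_i$ be the indicator that those other than the $i$th are disjoint. Conditioning on the $n-1$ common spheres and applying Cauchy--Schwarz gives $\ee[A_iA_{n+1}]\ge q_n^2/q_{n-1}$ for $i\le n$. If three of the $A_i$ equal one, then all $n+1$ spheres are disjoint. Hence
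\[
nq_n^2/q_{n-1}\le\ee\Big[A_{n+1}\sum_{i\le n}A_i\Big]\le q_n+(n-1)q_{n+1},
\]
and the claim follows by induction. Thus $\zeta(t)=\sum_nq_nt^n/n!$ satisfies $(1+\beta t)\zeta'(t)\ge\zeta(t)$. Integrate this, and use $Z_\nu(\sS)=\zeta(u)$.
\end{proof}

In the next lemma and in Section~\ref{sec:pfspec}, we assume (M) and write $\nu=zF$, $\alpha=\alpha_d$ and
\[
u(r)=\gamma\int_0^r(r-s)^d\,\nu(\dd s),\qquad \Pi=\prod_{j=1}^d\Big(1+\frac\alpha j\Big).
\]
Here $u(r)$ is the mass of the spheres contained in $B_r$. The $\mathsf{Beta}(\alpha,d+1)$ density is $\alpha\Pi s^{\alpha-1}(1-s)^d$. For $d\ge3$ we have $\Pi^2\le\exp(2^{1-d}\sum_{j\le d}1/j)\le e^{11/24}<1.6$.

\begin{lemma}\label{lem:interior}
Let $\beta=5/14$ if $d=2$, and $\beta=0.06$ if $d\ge3$. Then $Z_\nu(B_r)\ge(1+\beta u(r))^{1/\beta}$ for all $r>0$.
\end{lemma}

\begin{proof}
After division by $r$, a random sphere in $B_r$ can be written as $((1-\sigma)U,\sigma)$. Here $U$ is uniform in $B_1$, and $\sigma$ is independent of $U$ with density proportional to $(1-s)^df(rs)$ on $(0,1)$. By (M), the ratio of this density to the Beta density is non-increasing, so
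\begin{equation}\label{eq:dom}
\sigma\ \text{ is stochastically dominated by }\ \mathsf{Beta}(\alpha,d+1).
\end{equation}
For fixed $U$, the sphere $((1-\sigma)U,\sigma)$ increases under inclusion with $\sigma$. By Lemma~\ref{lem:MM}, it is therefore enough to show that the overlap probability is at most $\beta$ when $\sigma$ has the Beta distribution.

\medskip\noindent\underline{\textbf{Case: $d\ge3$.}}
If the larger radius is $s$, an overlap forces the centers to be within distance $2s$. Since $2^d\alpha=1$, the overlap probability is at most
\[
2(\alpha\Pi)^2\int_0^1(1-s)^d(2s)^ds^{\alpha-1}\frac{s^\alpha}{\alpha}\,\dd s\le2\Pi^2\int_0^1s^2(1-s)^3\,\dd s=\frac{\Pi^2}{30}<0.06.
\]

\noindent\underline{\textbf{Case: $d=2$.}}
The sphere $(x,s)$ is now uniform on $\{s>0,\ |x|+s\le1\}$, a set of volume $\pi/3$. Let $V(a,b,c)$ be the volume of $\{(x,x'):|x|\le a,\ |x-x'|\le b,\ |x'|\le c\}$. The overlap probability equals
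\[
\frac9{\pi^2}\int_0^1\!\!\int_0^1V(a,2-a-c,c)\,\dd a\,\dd c.
\]
We evaluate this by counting chains in a light cone, as in \cite{Meyer}. Let $H$ be the threefold convolution of the indicator of the cone $\{(x,t)\in\reals^2\times\reals:|x|\le t\}$. It is Lorentz invariant and homogeneous of degree six, so $H(x,t)=A(t^2-|x|^2)^3$ inside the cone for some constant $A$. Integration against $e^{-t}$ gives $(2\pi)^3=A\cdot8!\,\pi/4$, so $A=\pi^2/1260$.

The integral of $V(a,2-a-c,c)$ over the triangle $\{a,c\ge0,\ a+c\le2\}$ is $H(0,2)=16\pi^2/315$. On the corner $a>1$, the constraint $|x|\le a$ is redundant, so this corner contributes $\int_{b+c<1}\pi^2b^2c^2\,\dd b\,\dd c=\pi^2/180$. So does the corner $c>1$. The overlap probability is thus $9(16/315-1/90)=5/14$.
\end{proof}

The last lemma concerns the Bessel functions $J_k$. The standard facts about them that we use are in \cite{Watson}.

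\begin{lemma}\label{lem:bessel}
For all $t\ge0$,
\[
\frac{18}{25}\Big(J_2(t)+\frac13J_0(t)\Big)^2+2\sum_{j\ge2}\frac{J_{2j}(t)^2}{4j^2-1}\le0.156.
\]
\end{lemma}

\begin{proof}
Write $h=J_2+J_0/3$, let $T$ be the second term on the left, and put $y=t^2/4$.

\medskip\noindent\underline{\textbf{Case: $y\le3$.}}
The power series of $J_0$ and $J_2$ give
\[
h=\sum_{k\ge0}\frac{(-y)^k}{k!^2}\,\frac{1-2k}{3(k+1)}.
\]
From $k=2$ on, the terms alternate in sign and decrease in size. Therefore
\[
0<\frac13+\frac y6-\frac{y^2}{12}\le h\le\frac13+\frac y6-\frac{y^2}{12}+\frac{5y^3}{432}<0.436,
\]
because the maximum of the cubic on $[0,3]$, attained at $y=(12-2\sqrt6)/5$, is $0.4351\ldots$. The bound $|J_{2j}(t)|\le y^j/(2j)!$ gives $T\le\frac2{15}(\frac38)^2+10^{-4}<0.019$. Finally, $0.72\cdot0.436^2+0.019<0.156$.

\medskip\noindent\underline{\textbf{Case: $y\ge3$.}}
The function $W=J_0^2+J_1^2$ has derivative $-2J_1^2/t\le0$. The power series give $J_0(2\sqrt3)=-0.3749\ldots$ and $J_1(2\sqrt3)=0.1524\ldots$, so $W\le0.17$. Since $h=2J_1/t-2J_0/3$, Cauchy--Schwarz gives $h^2\le7W/9$. The identity $J_0^2+2\sum_{k\ge1}J_k^2=1$ gives $T\le(1-W)/15$. The total is at most $0.56W+(1-W)/15<0.151$.
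\end{proof}

\subsection{Proof of Proposition~\ref{prop:rep}}

In a configuration of distinct spheres without crossings, the maximal spheres are disjoint and every other sphere lies in exactly one of them. Conversely, any disjoint spheres can be filled with arbitrary non-crossing configurations. Let $\Xi_r$ be the value of $\Xi$ for the restriction of $m$ to the spheres in $B_r$, and put $y(r)=\Xi_r/Z_\nu(B_r)$. Integrating out the non-maximal spheres gives each maximal sphere the weight $\Xi_r\,\dd x\,\hn(\dd r)=y(r)\,\dd x\,\nu(\dd r)$. This proves both assertions with $y\nu$ in place of $\nu$ in the hard-sphere model. In particular, $\Xi_r=Z_{y\nu}(B_r)$.

It remains to show that $y\equiv1$. Fix $r_1>0$. On $(0,r_1]$ the function $y$ is bounded by some $Y\ge1$, and $|\prod_{i\le n}y_i-1|\le Y^{n-1}\sum_{i\le n}|y_i-1|$ for $y_i\in[0,Y]$. Comparing the two series term by term, we get a constant $C$ such that for $r\le r_1$,
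\[
|y(r)-1|\le|Z_{y\nu}(B_r)-Z_\nu(B_r)|\le C\int_{(0,r]}(r-s)^d\,|y(s)-1|\,\nu(\dd s).
\]
Choose $\epsilon>0$ with $C\epsilon^d\nu(r_1)\le1/2$. Suppose that $y=1$ on $(0,r_0]$, which is vacuous for $r_0=0$. Then the supremum of $|y-1|$ on $(0,\min(r_0+\epsilon,r_1)]$ is at most half of itself, so it is zero. Finitely many such steps reach $r_1$. \qed

\subsection{Proof of Proposition~\ref{prop:spec}}\label{sec:pfspec}

If $m'=\chi m$ with $0\le\chi\le1$, the result for $(m',g)$ follows from that for $(m,\chi g)$. So take $m'=m$. By Plancherel's theorem in the center variable, it suffices to prove the two bounds, for each $\xi\in\reals^d$, for the Hermitian form on $L^2(\hn)$ with kernel
\[
\hK_\xi(r,s)=\int_{|r-s|<|x|<r+s}e^{i\xi\cdot x}\,\dd x.
\]
This covers the torus too, since the annulus embeds in $\tor_L$. Note that $|\hK_\xi|\le\hK_0$.

\medskip\noindent\underline{\textbf{Case: $d=2$.}}
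Since $f$ is non-increasing, $u'(r)=2\pi z\int_0^r(r-s)f(s)\,\dd s\ge\pi r^2zf(r)$. By Lemma~\ref{lem:interior},
\begin{equation}\label{eq:area}
\int\pi r^2\,\hn(\dd r)\le\int_0^\infty(1+\beta u)^{-1/\beta}\,\dd u=\frac1{1-\beta}=\frac{14}9.
\end{equation}
As $\hK_0(r,s)=4\pi rs$, the form has norm at most $56/9<7$.

For the lower bound, let $k=|\xi|$. The map $(\theta,\theta')\mapsto re^{i\theta}-se^{i\theta'}$ covers the annulus twice, with Jacobian $rs|\sin(\theta-\theta')|$. We have
\[
|\sin\phi|=\frac2\pi\sum_{j\in\mathbb Z}\frac{e^{2ij\phi}}{1-4j^2},\qquad
\int_0^{2\pi}e^{2ij\theta+it\cos\theta}\,\dd\theta=2\pi(-1)^jJ_{2j}(t).
\]
Hence
\[
\hK_\xi(r,s)=4\pi rs\Big[J_0(kr)J_0(ks)-2\sum_{j\ge1}\frac{J_{2j}(kr)J_{2j}(ks)}{4j^2-1}\Big].
\]
For complex $g\in L^2(\hn)$, put $A_j=\int rJ_{2j}(kr)g(r)\,\hn(\dd r)$. The form equals
\[
4\pi\Big[|A_0|^2-\frac23|A_1|^2-2\sum_{j\ge2}\frac{|A_j|^2}{4j^2-1}\Big].
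\]
Substitute the identity
\[
|A_0|^2-\frac23|A_1|^2=\frac1{75}|2A_1+9A_0|^2-\frac{18}{25}\Big|A_1+\frac13A_0\Big|^2,
\]
discard the positive term, and apply Cauchy--Schwarz to each negative term. By Lemma~\ref{lem:bessel} and \eqref{eq:area}, the form is at least
\[
-4\cdot0.156\cdot\frac{14}9\int|g|^2\,\dd\hn\ge-0.98\int|g|^2\,\dd\hn.
\]

\noindent\underline{\textbf{Case: $d\ge3$.}}
We bound the Hilbert--Schmidt norm. For $s\le r$,
\[
\hK_0(r,s)=\gamma\big[(r+s)^d-(r-s)^d\big]\le2^d\gamma r^{d-1}s.
\]
By (M), $u(r)\ge\gamma r^{d+1}zf(r)/(\alpha\Pi)$. Also $u'(r)\ge d\,u(r)/r$, so $\gamma r^dzf(r)\le\alpha\Pi u'(r)/d$. By \eqref{eq:dom},
\[
\gamma r^{d-2}\int_0^rs^2\,\nu(\dd s)=u(r)\,\ee\Big[\frac{\sigma^2}{(1-\sigma)^d}\Big]\le\frac{\alpha\Pi}2\,u(r).
\]
Use $\hn\le\nu$ for the smaller radius and Lemma~\ref{lem:interior} for the larger one. This gives
\[
\iint\hK_0^2\,\dd\hn\,\dd\hn\le2\cdot4^d\cdot\frac{\alpha\Pi}d\cdot\frac{\alpha\Pi}2\int_0^\infty\frac{u\,\dd u}{(1+\beta u)^{1/\beta}}=\frac{\Pi^2}{d(1-\beta)(1-2\beta)}<0.65.
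\]
The form therefore has norm less than $0.81$. \qed

\subsection{Proof of Proposition~\ref{prop:local}}

For a non-crossing configuration $\omega$, let $a_v(\omega)$ be the indicator that $v$ crosses no sphere of $\omega$. Put $D_vG(\omega)=G(\omega\cup\{v\})-G(\omega)$ if $a_v(\omega)=1$, and $D_vG(\omega)=0$ otherwise. For a function $\theta_v(\omega)$, let $\|\theta\|^2=\ee_{m'}\int a_v\theta_v^2\,m'(\dd v)$. Let $\psi(v)=|x|/(40\rb)$ for $v=(x,r)$. We first prove that
\begin{equation}\label{eq:cov}
|\cov_{m'}(G,N)|\le100\,\|e^{\psi}DG\|\,\|e^{-\psi}DN\|
\end{equation}
for every finite $m'\le m$, every bounded $G$, and every $N$ that grows at most linearly in the number $|\omega|$ of spheres.

Consider the birth-and-death process with generator
\[
\gen G(\omega)=\sum_{w\in\omega}\big[G(\omega\setminus\{w\})-G(\omega)\big]+\int D_wG(\omega)\,m'(\dd w),
\]
and let $P_t$ be its semigroup. The birth rate is bounded, so the process does not explode. The backward equation $\partial_tP_tG=\gen P_tG$ holds pointwise, and its right side is $O(1+|\omega|)$ uniformly in $t$. All moments of $|\omega|$ are finite, which justifies the differentiations under expectations below. (If $\psi$ is unbounded, replace it by $\min(\psi,M)$ and let $M\to\infty$.) The Mecke formula gives
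\begin{equation}\label{eq:dirichlet}
-\ee_{m'}[N\,\gen G]=\ee_{m'}\int D_vG\,D_vN\,m'(\dd v).
\end{equation}
Two copies of the process with the same proposed births and lifetimes agree from the first time at which no initial or proposed sphere is alive. Hence $P_tG\to\ee_{m'}G$ pointwise.

Let $\gen^v$ be the generator for the intensity $(1-K(v,\cdot))m'$. The nested model with this intensity is the original one conditioned on $a_v=1$. If $a_v(\omega)=1$, subtracting $\gen G(\omega)$ from $\gen G(\omega\cup\{v\})$ gives
\begin{equation}\label{eq:commute}
D_v\gen G=\gen^vD_vG-D_vG-\int K(v,w)\,D_wG\,m'(\dd w).
\end{equation}
Put $\theta_v=D_vP_tG$ and $g_v=e^{\psi(v)}\theta_v$. By \eqref{eq:dirichlet} for $\gen^v$, we have $\ee_{m'}[a_v\theta_v\gen^v\theta_v]\le0$. Apply \eqref{eq:commute} to $P_tG$, multiply by $e^{2\psi(v)}\theta_v$, integrate, and symmetrize in $v$ and $w$. The result is
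\[
\frac12\frac{\dd}{\dd t}\|g\|^2\le-\|g\|^2-\ee_{m'}\iint K(v,w)\cosh\big(\psi(v)-\psi(w)\big)\,g_vg_w\,m'(\dd v)\,m'(\dd w).
\]
If $v$ and $w$ cross, then $|\psi(v)-\psi(w)|\le1/20$. Write $\cosh=1+(\cosh-1)$. For each $\omega$, apply the lower bound of Proposition~\ref{prop:spec} to $g$ and the upper bound to $|g|$. The right side is then at most
\[
-\big[1-0.98-7(\cosh\tfrac1{20}-1)\big]\|g\|^2\le-0.01\,\|g\|^2.
\]
Thus $\|e^\psi DP_tG\|\le e^{-t/100}\|e^\psi DG\|$. By \eqref{eq:dirichlet},
\[
\cov_{m'}(G,N)=\int_0^\infty\ee_{m'}\int D_vP_tG\,D_vN\,m'(\dd v)\,\dd t,
\]
and Cauchy--Schwarz proves \eqref{eq:cov}.

Now let $G$ be as in the proposition, let $N$ count the spheres with $|x|>\rho'$, and put $m_s=m''+s(m'-m'')$ for $0\le s\le1$. For $s>0$, \eqref{eq:cov} applied to $m_s$ gives
\[
\Big|\frac{\dd}{\dd s}\ee_{m_s}G\Big|=\frac{|\cov_{m_s}(G,N)|}s\le\frac{100}s\cdot e^{\rho/(40\rb)}|m'|^{1/2}\cdot e^{-\rho'/(40\rb)}\big(s|m'|\big)^{1/2}.
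\]
Integration over $s$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:second}}

\noindent\textbf{Reduction to the pressure:}
Let $\nu=zF$. Write $Z^{\mathsf c}(L)=Z_\nu([0,L]^d\times(0,\rb])$ and $Z^{\mathsf t}(L)=Z_\nu(\tor_L\times(0,\rb])$. Inclusions between the sets of allowed configurations give
\[
Z^{\mathsf c}(L-2\rb)\le Z^{\mathsf t}(L)\le Z^{\mathsf c}(L)\le Z_\nu\big((0,L+2\rb)^d\big).
\]
Dropping the constraints between different subcubes gives $Z_\nu((0,kL)^d)\le Z^{\mathsf c}(L)^{k^d}$ for every integer $k\ge1$. Hence $\log Z^{\mathsf c}(L)\ge L^dp(\nu)$. With \eqref{eq:p}, we obtain
\begin{equation}\label{eq:sandwich}
(L-2\rb)^dp(\nu)\le\log Z^{\mathsf t}(L)\le\log Z^{\mathsf c}(L)\le(L+2\rb)^dp(\nu).
\end{equation}
By \eqref{eq:scale}, this is the first equality of the theorem.

\medskip\noindent\textbf{Order of the pressure:}
For any activity measure, let $\Phi=\sup_{r>0}r^{-d}\log(1+r^d\nu(r))$. We claim that if $0<\Phi<\infty$, as is the case for $zF$ and $\nu_\alpha$, then
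\begin{equation}\label{eq:Phi}
3^{-d}\Phi\le p(\nu)\le(2+2/\gamma)\Phi.
\end{equation}
Configurations with at most one sphere give
\begin{equation}\label{eq:one}
Z_\nu\big((0,3r)^d\big)\ge1+r^d\nu(r),
\end{equation}
and the lower bound follows from \eqref{eq:p}. Disjoint spheres in $(0,L)^d$ satisfy $\sum r_i^d\le L^d/\gamma$, so the indicator in $Z_\nu$ is at most $\exp(2\Phi L^d/\gamma-2\Phi\sum r_i^d)$. Therefore
\[
p(\nu)\le\frac{2\Phi}\gamma+\int e^{-2\Phi r^d}\nu(\dd r)=\frac{2\Phi}\gamma+\int_0^\infty2\Phi e^{-2\Phi t}\,\nu(t^{1/d})\,\dd t.
\]
Since $\nu(t^{1/d})\le(e^{\Phi t}-1)/t\le\Phi e^{\Phi t}$, the last integral is at most $2\Phi$. This proves \eqref{eq:Phi}. Replacing $r$ by $\lambda^\eta r$ gives the second equality of the theorem.

\medskip\noindent\textbf{Power laws:}
We use three facts. First, a dilation by $t^{1/(d+\alpha)}$ gives
\begin{equation}\label{eq:dilate}
p(t\nu_\alpha)=c_{d,\alpha}\,t^{d/(d+\alpha)},\qquad t>0.
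\end{equation}

Second, if $\nu(r)\le\nu'(r)$ for all $r$, then $p(\nu)\le p(\nu')$. To see this, write $\nu$ as the image of Lebesgue measure on $(0,|\nu|)$ under $t\mapsto\inf\{r:\nu(r)\ge t\}$. Passing to $\nu'$ enlarges the interval and decreases each radius.

Third, suppose that $F(r)\sim br^\alpha$, and let $\nu_0$ be $F$ or a positive multiple of $\nu_\alpha$. For each fixed $r_0>0$ there is $c>0$ such that, as $z\to\infty$,
\begin{equation}\label{eq:trunc}
0\le p(z\nu_0)-p\big(z\nu_0|_{(0,r_0]}\big)=O\big(\exp(-cz^{d/(d+\alpha)})\big).
\end{equation}
Indeed, the spheres in a cube with radius at most $r_0$ form a hereditary set, and $\Xi(m_1+m_2)\le\Xi(m_1)e^{|m_2|}$. By Proposition~\ref{prop:rep}, the difference is at most $z\int_{r>r_0}Z_{z\nu_0}(B_r)^{-1}\nu_0(\dd r)$. Let $\ell=z^{-1/(d+\alpha)}$. For large $z$ and all $r>r_0$, the ball $B_r$ contains at least a constant times $(r/\ell)^d$ disjoint cubes of side $3\ell$. Also $z\ell^d\nu_0(\ell)$ is bounded away from zero. So \eqref{eq:one} gives $Z_{z\nu_0}(B_r)\ge\exp(c'(r/\ell)^d)$ for some $c'>0$, which proves \eqref{eq:trunc}.

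Given $\epsilon\in(0,1)$, choose $r_0$ such that $(1-\epsilon)br^\alpha\le F(r)\le(1+\epsilon)br^\alpha$ on $(0,r_0]$. Apply the second fact to the restrictions to $(0,r_0]$. By \eqref{eq:trunc} and \eqref{eq:dilate}, $p(zF)$ lies between the two values $c_{d,\alpha}((1\pm\epsilon)bz)^{d/(d+\alpha)}+o(1)$. Hence $p(zF)\sim c_{d,\alpha}(bz)^{d/(d+\alpha)}$. The last assertion follows because $\lambda^{\eta d}z^{d/(d+\alpha)}=\lambda^{d(1+\alpha\eta)/(d+\alpha)}$. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

Fix $z>0$, let $\nu=zF$, and put $p_L=L^{-d}\log Z^{\mathsf t}(L)$. By Proposition~\ref{prop:rep}, $Z^{\mathsf t}(L)=\Xi(m)$, where $m$ is taken on $\tor_L$. Since $\frac{\dd}{\dd t}\log\Xi(tm)=\int\ee_{tm}[a_v]\,m(\dd v)$, translation invariance gives
\[
p_L=\int_0^1\!\!\int\ee_{tm}\big[a_{(0,r)}\big]\,\hn(\dd r)\,\dd t.
\]
The indicator $a_{(0,r)}$ depends only on the spheres with $|x|\le2\rb$. If the intensity is restricted to $|x|\le L/4$, the nested models on $\tor_L$ and $\tor_{2L}$ coincide. Apply Proposition~\ref{prop:local} on both tori, with $\rho=2\rb$ and $\rho'=L/4$. As $|\hn|\le z$, we get
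\begin{equation}\label{eq:dyadic}
|p_L-p_{2L}|\le400\,e^{1/20}z^2(2L)^de^{-L/(160\rb)},\qquad L\ge10\rb.
\end{equation}
By \eqref{eq:sandwich}, $p_{2^jL}\to p(zF)$ as $j\to\infty$. Summing \eqref{eq:dyadic} over these scales, and using $L/\rb\ge10$, gives
\[
|p_L-p(zF)|\le C_d\,z^2L^de^{-L/(160\rb)}.
\]
Multiply by $L^d$, and use \eqref{eq:scale} and $zL^d=\lambda$. This proves \eqref{eq:main}. The assertion for $\eta d=1$ is the case $z=1$.

Finally, suppose that $\eta d<1$ and that $F$ agrees with $b\nu_\alpha$ on $(0,r_0]$. By \eqref{eq:trunc}, applied to both measures, and \eqref{eq:dilate},
\[
p(zF)=c_{d,\alpha}(bz)^{d/(d+\alpha)}+O\big(\exp(-cz^{d/(d+\alpha)})\big).
\]
Since $z$ is a positive power of $\lambda$, the error still tends to zero after multiplication by $\lambda^{\eta d}$. This proves \eqref{eq:dense}. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}

\noindent\textbf{Uniqueness:}
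Let $E$ be an event determined by the spheres with $|x|\le\rho_0$. Under any Gibbs measure, condition on the spheres not contained in $B_T$, where $T$ is large. The set $\sS$ of spheres of radius at most $\rb$ that remain allowed is hereditary, and it contains all such spheres with $|x|\le T-3\rb$. By Proposition~\ref{prop:rep}, the conditional probability of $E$ is $\ee_{m|_\sS}G$, where $G$ is the indicator that the maximal spheres satisfy $E$. The function $G$ depends only on the spheres with $|x|\le\rho_0+\rb$. By Proposition~\ref{prop:local} with $\rho'=T-3\rb$, this probability is within $O(T^de^{-T/(40\rb)})$ of a number that depends neither on the conditioning nor on the Gibbs measure. Letting $T\to\infty$ shows that all Gibbs measures agree on $E$.

\medskip\noindent\textbf{Smoothness:}
Regard $\Delta_L=p_{2L}-p_L$ as a function of $\log z$ on a compact interval. The $k$th derivative of $\log Z^{\mathsf t}(L)$ is the $k$th cumulant of the number of spheres. The $j$th factorial moment of this number is at most $(zL^d)^j$. Hence $\|\Delta_L^{(k)}\|_\infty$ grows at most polynomially in $L$ for each $k$. By \eqref{eq:dyadic} and the Landau--Kolmogorov inequality
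\[
\|\Delta_L^{(k)}\|_\infty\le C\Big(\|\Delta_L\|_\infty+\|\Delta_L\|_\infty^{1/2}\|\Delta_L^{(2k)}\|_\infty^{1/2}\Big),
\]
every derivative of $\Delta_L$ is exponentially small in $L$. The series $p(zF)=p_L+\sum_{j\ge0}\Delta_{2^jL}$ can therefore be differentiated term by term any number of times. \qed

\end{document}
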